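\documentclass[12pt, draftcls]{IEEEtran}
\onecolumn
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\begin{document}

\title{Uniform Placement of Binary Sensors for Intruder Detection: A Redundant Sensor Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
\IEEEPARstart{A}{llocating} a limited number of noisy measurements among competing hypotheses is a task shared by detection theory, search theory, and statistical selection. When the hypotheses are symmetric, an equal allocation is the natural candidate. Malik, Martins, and Swami \cite{Malik} examined this candidate for an intruder who is equally likely to be at any of $N$ points. Each of $M$ identical binary sensors watches one point, the readings are independent given the location of the intruder, and a fusion center guesses that location. Their main result \cite[Theorem 4.1]{Malik} says that for $M=N\geq 2$, one sensor per point is never the unique minimizer of the probability of error, whatever the detection and false alarm probabilities. Their proof, the only one we know of, is an induction on $N$. It expands two error probabilities over all observation vectors, tracks correction terms for individual vectors, and treats two parameter regions, one of which needs a stronger induction hypothesis.

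This paper proves the same theorem in a few lines, with no induction and without evaluating any probability of error. Under the uniform placement, some optimal decision rule never reads the last sensor. That sensor can therefore be moved to another point at no cost.

The idea has two close precedents. In whereabouts search, where there are no false alarms, Tognetti \cite{Tognetti} and Kadane \cite{Kadane} showed that an optimal searcher leaves unsearched the box that will be guessed if the search fails. In the selection of the best of several Bernoulli populations, Bechhofer and Kulkarni \cite{Bechhofer} stop sampling as soon as the leader can at worst be tied, and this does not lower the probability of correct selection; see also Jennison \cite{Jennison}. Our decision rule is an instance of their device, which is known as strong curtailment. What we add is the observation that it frees a sensor fixed in advance, and that this gives the theorem of \cite{Malik}. No result from these papers is assumed in our proofs.

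\textbf{Notation used throughout:}
\begin{itemize}
\item Bars mark vectors and bold capitals mark random variables, as in \cite{Malik}.
\item The intruder is at $\mathbf{X}$. Sensor $k$ stands at point $u_k$ and reads $\mathbf{Y}_k$, and $v_j$ counts the sensors at point $j$.
\item $P_D$, $P_F$, and $P_e$ are the probabilities of detection, false alarm, and error.
\item $x^{+}=\max\{x,0\}$. Empty products and zeroth powers equal $1$.
\end{itemize}

Section II recalls optimal decision rules and Section III describes the model. Section IV proves the main theorem, followed by the second theorem of \cite{Malik}, which concerns $M<N$. The later sections are complements and are not needed for these proofs. Section V finds the exact gain from moving the sensor and extends the main theorem to the case where $M$ is a multiple of $N$. Sections VI and VII contain examples and conclusions.

\section{Technical Preliminaries}
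Let $\mathbf{X}$ be uniform on $\{1,\dots,N\}$. Let $\bar{\mathbf{Y}}$ take values in a finite set $\Omega$, with probability mass function $p_j$ given $\mathbf{X}=j$.

\textit{Definition 2.1:} \textbf{(MAP Rule)} A decision rule is a map $\delta:\Omega\to\{1,\dots,N\}$. It is a maximum a posteriori probability (MAP) rule if $p_{\delta(\bar y)}(\bar y)=\max_j p_j(\bar y)$ for every $\bar y\in\Omega$.

A rule $\delta$ is correct with probability $\frac1N\sum_{\bar y}p_{\delta(\bar y)}(\bar y)$. Hence every MAP rule, however it breaks ties, attains the least possible probability of error,
\begin{equation}
\label{Pe}
P_e=1-\frac1N\sum_{\bar y\in\Omega}\max_j p_j(\bar y).
\end{equation}

\section{Problem Formulation}
\subsection{Observation Model}
The model is that of \cite{Malik}. Fix $P_D,P_F\in[0,1]$ and positions $u_1,\dots,u_M\in\{1,\dots,N\}$. Given $\mathbf{X}$, the readings $\mathbf{Y}_1,\dots,\mathbf{Y}_M\in\{0,1\}$ are independent. Sensor $k$ raises an alarm, $\mathbf{Y}_k=1$, with probability $P_D$ if $\mathbf{X}=u_k$ and with probability $P_F$ otherwise. Thus $\Omega=\{0,1\}^M$ and
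\begin{equation}
\label{pj}
p_j(\bar y)=\prod_{k:\,u_k=j}f(y_k)\prod_{k:\,u_k\neq j}g(y_k),
\end{equation}
where $f(1)=P_D$, $f(0)=1-P_D$, $g(1)=P_F$, and $g(0)=1-P_F$.

\subsection{Problem Statement}
The quantity (\ref{Pe}) depends on the positions only through the placement $\bar v=(v_1,\dots,v_N)$, so we write it as $P_e(\bar v)$. Permuting the entries of $\bar v$ does not change it, and placements that differ by a permutation are regarded as the same. The problem is to minimize $P_e(\bar v)$ subject to $v_1+\dots+v_N=M$.

Complementing all readings replaces $(P_D,P_F)$ by $(1-P_D,1-P_F)$ and only reorders the sum in (\ref{Pe}). As noted in \cite{Malik}, we may therefore assume $P_D\geq P_F$ when comparing placements.

\section{Characterization of the Optimal Solution}
\textit{Definition 4.1:} \textbf{(Strict Optimality)} A placement is strictly optimal at $(P_F,P_D)$ if every other placement of the $M$ sensors has a larger probability of error there.

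For $N=1$ there is only one placement and nothing to compare, so the theorem starts at $N=2$, as does the induction in \cite{Malik}.

\textbf{\textit{Theorem 4.1:}} Let $M=N\geq2$. For all $P_D,P_F\in[0,1]$,
\begin{equation}
\label{main}
P_e(2,1,\dots,1,0)\leq P_e(1,\dots,1).
\end{equation}
In particular, the uniform placement is not strictly optimal at any $(P_F,P_D)$.

\begin{IEEEproof}
Assume $P_D\geq P_F$ and put sensor $k$ at point $k$ for each $k$. Since $f(1)g(0)-f(0)g(1)=P_D-P_F$, equation (\ref{pj}) gives, for $i\neq j$,
\begin{equation*}
p_i(\bar y)-p_j(\bar y)=(P_D-P_F)(y_i-y_j)\prod_{k\neq i,j}g(y_k).
\end{equation*}
So a rule that always selects a point with a largest reading is a MAP rule. One such rule is
\begin{equation}
\label{rule}
\delta(\bar y)=
\begin{cases}
\text{the least } i<N \text{ with } y_i=1, & \text{if there is one},\\
N, & \text{if } y_1=\dots=y_{N-1}=0.
\end{cases}
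\end{equation}
Indeed, in the first case the selected reading is $1$, and in the second case all the other readings are $0$. Hence $\delta$ errs with probability $P_e(1,\dots,1)$.

The rule $\delta$ does not use $y_N$. Move sensor $N$ to point $1$, which produces the placement $(2,1,\dots,1,0)$. The joint distribution of $(\mathbf{X},\mathbf{Y}_1,\dots,\mathbf{Y}_{N-1})$ is unchanged, so $\delta$ still errs with probability $P_e(1,\dots,1)$. An optimal rule for the new placement does at least as well.
\end{IEEEproof}

For completeness we include \cite[Theorem 4.2]{Malik}. Here the reason is the one given in that paper, namely that unoccupied points are indistinguishable; formula (\ref{Pe}) merely shortens the calculation.

\textbf{\textit{Theorem 4.2:}} Fix $M$, $P_D$, and $P_F$. Up to trailing zeros, the optimal placements are the same for all $N>M$.

\begin{IEEEproof}
Label the points so that the occupied ones lie in $\{1,\dots,M\}$. By (\ref{pj}), $p_{M+1}=\dots=p_N$. Thus $P_e(\bar v)=1-S(\bar v)/N$, where $S(\bar v)=\sum_{\bar y}\max_{j\leq M+1}p_j(\bar y)$ does not depend on $N$. The optimal placements are the maximizers of $S$.
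\end{IEEEproof}

\section{A Likelihood Ratio Approach}
The proof of Theorem 4.1 ignores the relocated sensor. We now compute what is gained by reading it. The resulting formula contains the lower bound $(P_D-P_F)(1-P_D-P_F)(1-P_F)^{N-2}$, which serves as the stronger induction hypothesis in \cite{Malik}.

\textbf{\textit{Proposition 5.1:}} Let $M=N\geq2$, $P_D\geq P_F$, and $\rho=(1-P_F)^{N-2}$. Then
\begin{equation}
\label{gap}
N\big[P_e(1,\dots,1)-P_e(2,1,\dots,1,0)\big]
=(P_D-P_F)\big[(1-\rho)P_D+\rho\,|1-P_D-P_F|\big].
\end{equation}

\begin{IEEEproof}
Both sides are continuous in $(P_F,P_D)$, so we may assume $0<P_F<P_D<1$. Let $E$ denote expectation when the readings are independent with common mass function $g$. Under this distribution $\mathbf{Z}_k=f(\mathbf{Y}_k)/g(\mathbf{Y}_k)$ equals $a=P_D/P_F>1$ with probability $P_F$, and equals $b=(1-P_D)/(1-P_F)<1$ otherwise. By (\ref{Pe}) and (\ref{pj}), every placement satisfies
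\begin{equation}
\label{LR}
N\big(1-P_e(\bar v)\big)=E\Big[\max_j\prod_{k:\,u_k=j}\mathbf{Z}_k\Big].
\end{equation}
Removing sensor $N$ from the uniform placement leaves $P_e$ unchanged, because the optimal rule (\ref{rule}) remains available. Apply (\ref{LR}) once with that sensor removed and once with it at point $1$. With $\mathbf{W}=\max\{1,\mathbf{Z}_2,\dots,\mathbf{Z}_{N-1}\}$, the left side of (\ref{gap}) becomes
\begin{equation*}
E\big[\max\{\mathbf{Z}_1\mathbf{Z}_N,\mathbf{W}\}-\max\{\mathbf{Z}_1,\mathbf{W}\}\big]
=E\big[(\mathbf{Z}_1\mathbf{Z}_N-\mathbf{W})^{+}-(\mathbf{Z}_1-\mathbf{W})^{+}\big].
\end{equation*}
The variable $\mathbf{W}$ is independent of $(\mathbf{Z}_1,\mathbf{Z}_N)$. It equals $1$ with probability $\rho$ and $a$ otherwise. Given $\mathbf{W}=a$, the conditional expectation is $P_F^2(a^2-a)=(P_D-P_F)P_D$. Given $\mathbf{W}=1$, it is
\begin{align*}
&P_F^2(a^2-1)+2P_F(1-P_F)(ab-1)^{+}-P_F(a-1)\\
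&\qquad=(P_D-P_F)\big[P_D+P_F+2(1-P_D-P_F)^{+}-1\big]\\
&\qquad=(P_D-P_F)\,|1-P_D-P_F|.
\end{align*}
Averaging over $\mathbf{W}$ gives (\ref{gap}).
\end{IEEEproof}

Theorem 4.1 allows the uniform placement to tie for the optimum. Formula (\ref{gap}) shows exactly when it does.

\textbf{\textit{Corollary 5.1:}} Let $M=N\geq2$. The uniform placement minimizes $P_e$ if and only if (i) $P_D=P_F$, or (ii) $\{P_D,P_F\}=\{0,1\}$, or (iii) $N=2$ and $P_D+P_F=1$.

\begin{IEEEproof}
If $P_D=P_F$, the readings are independent of $\mathbf{X}$ and all placements tie. Complementing the readings preserves each of the three conditions, so we may now assume $P_D>P_F$. Then $P_D>0$ and $\rho>0$, so (\ref{gap}) is positive unless $\rho=1$ and $P_D+P_F=1$. Since $\rho=1$ means $P_F=0$ or $N=2$, this leaves only (ii) and (iii). In case (ii) the uniform placement makes no errors. In case (iii) it ties with its only competitor, $(2,0)$.
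\end{IEEEproof}

A redundant sensor also exists beyond the range $M\leq N$ studied in \cite{Malik}. The rule in the next proof is the last step of strong curtailment \cite{Bechhofer}.

\textbf{\textit{Proposition 5.2:}} Let $N\geq2$ and $M=rN$ for an integer $r\geq1$. For all $P_D,P_F\in[0,1]$,
\begin{equation*}
P_e(r+1,r,\dots,r,r-1)\leq P_e(r,\dots,r).
\end{equation*}

\begin{IEEEproof}
By complementation and continuity, assume $0<P_F<P_D<1$, and define $a>b>0$ as above. Under the placement $(r,\dots,r)$, a point $j$ with $s_j$ alarms has $p_j(\bar y)=a^{s_j}b^{r-s_j}\prod_k g(y_k)$. So a rule that always selects a point with the most alarms is a MAP rule.

Set aside one sensor at point $N$ and count the alarms of the others. Select $N$ if its count is a largest one, and otherwise select the first point with a largest count. Restoring the omitted reading raises the count at $N$ by $0$ or $1$. If $N$ was selected, its count remains a largest one. If another point was selected, it led $N$ by at least $1$, so its count too remains a largest one. This is therefore a MAP rule that ignores one sensor, and moving that sensor to point $1$ does not affect its probability of error.
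\end{IEEEproof}

\section{Examples}
\textbf{\textit{Example 6.1:}} \textbf{Binary sensors, $M=N=3$}

Let $P_D=0.9$ and $P_F=0.1$. Given $\mathbf{X}=1,2,3$, the rule (\ref{rule}) is correct with probability $0.9$, $0.81$, and $0.81$ respectively. Hence $P_e(1,1,1)=0.16$, and two sensors suffice to achieve this. The right side of (\ref{gap}) is $0.072$, so moving the third sensor gives $P_e(2,1,0)=0.136$.

\textbf{\textit{Example 6.2:}} \textbf{Sensors with three outputs, $M=N=3$}

Theorem 4.1 depends on the readings being binary. Suppose instead that each sensor, independently of $\mathbf{X}$ and of the other sensors, reports an erasure with probability $\varepsilon\in(0,1)$, and otherwise reports correctly whether the intruder is at its point. If exactly $\ell$ points have an unerased reading, the best guess is correct with probability $\min\{\ell+1,3\}/3$. Averaging over the erasures gives
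\begin{equation*}
3P_e(1,1,1)=3\varepsilon^2-\varepsilon^3,\qquad
3P_e(2,1,0)=\varepsilon+\varepsilon^2,\qquad
3P_e(3,0,0)=1+\varepsilon^3.
\end{equation*}
The successive differences, $\varepsilon(1-\varepsilon)^2$ and $(1-\varepsilon)(1-\varepsilon^2)$, are positive. For these sensors the uniform placement is strictly optimal.

\section{Conclusions}
When $N\geq2$ equally likely points are each watched by one of $N$ identical, conditionally independent binary sensors, ties can be broken so that one fixed sensor is never read. This fact alone proves the main theorem of \cite{Malik} for all detection and false alarm probabilities. It also leads to the exact gain from moving that sensor, and it persists when every point has the same positive number of sensors. The majorization results and the conjecture in \cite[Section V]{Malik} are separate questions and have not been treated here.

\end{document}
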